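\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dver}{d_{\mathrm{ver}}}
\newcommand{\dext}{d_{\mathrm{ext}}}
\newcommand{\face}{\mathcal F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Arithmetic complexity of extreme functions]{Cap sets and the arithmetic
complexity of extreme functions of the Gomory--Johnson group problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large the denominators of an extreme function of Gomory's
master group problem can be. For every finite abelian group $G$, their maximum
bit length is $m(G)^{1+o(1)}$, where $m(G)$ is the largest size of a tricolored
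sum-free set in $G$. For $k$ rows with a fixed prime power denominator $q$, it
therefore grows at the rate of the cap set bound, exponentially slower than
$q^k$. For the single-row infinite group problem with breakpoints in
$\frac1q\Z$, we show that the maximum bit length is linear in $q$. This answers
a question of K\"oppe and Zhou.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

\subsection{Group relaxations and extreme functions}
Gomory \cite{gom} obtained cutting planes for general integer programs by
reading rows of a simplex tableau modulo $1$. If $k$ rows with entries in
$\frac1q\Z$ are used, the columns become elements of the group
$\frac1q\Z^k/\Z^k\cong\Z_q^k$. For any abelian group $G$ and
$f\in G\setminus\{0\}$, the \emph{master group problem} asks for functions
$y\colon G\to\Z_+$ of finite support with
\[
  \sum_{r\in G} r\,y(r)=f .
\]
We write $R_f(G)$ for the convex hull of its solutions. The choice $G=\R/\Z$
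gives the single-row \emph{infinite group problem} of Gomory and Johnson
\cite{gj}.

A function $\pi\colon G\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ on
$R_f(G)$. It is \emph{minimal} if no other valid function lies below it, and
\emph{extreme} if it is not the midpoint of two different valid functions. When
$G$ is finite, the minimal functions form a polytope $\Pi_f(G)$. The extreme
functions are its vertices, and they define the nontrivial facets of $R_f(G)$.

\subsection{Extreme functions and their denominators}
How complicated can an extreme function be? In their study of computer-based
search, K\"oppe and Zhou \cite[section~2.6]{kz} proposed the following measure.

\begin{definition}
The \emph{arithmetic complexity} $d(\pi)$ of a rational-valued function $\pi$ on
a finite group is the least common denominator of its values. For a continuous
piecewise linear function with breakpoints in $\frac1q\Z$, the values on
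$\frac1q\Z$ are used.
\end{definition}

Thus $d(\pi)$ is the right-hand side of the cut when it is written with coprime
integers. Let $\dver(G,f)$ be the maximum of $d(\pi)$ over the vertices of
$\Pi_f(G)$. Let $\dext(q,f)$ be its maximum over the continuous piecewise linear
extreme functions for $R_f(\R/\Z)$ with breakpoints in $\frac1q\Z$. Logarithms
are to base $2$ unless another base is shown.

\subsection{Earlier work on the group problem}
K\"oppe and Zhou \cite[Corollary~2.7]{kz} used Hadamard's inequality to prove
$\dext\le\dver\le10^{q/4}$ for the cyclic group of order $q$. The same argument
gives $\log\dver(G,f)=O(|G|)$ for every finite $G$. Their enumeration for
$q\le27$ suggested exponential growth. They exhibited basis matrices with
determinant $2^{(q-1)/2}$ \cite[Appendix~B]{kz}, but a large determinant need
not produce a vertex with a large denominator. They left the exponential lower
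bound open.

Later constructions of complicated extreme functions use very fine grids. The
functions with arbitrarily many slopes of Basu, Conforti, Di~Summa and Paat
\cite{bcdp} need $q$ to be exponential in the number of slopes. Every extreme
function of a cyclic group extends to a two-slope extreme function for the
infinite problem \cite{inject}, but a two-slope function has arithmetic
complexity at most $q^2$ on its own grid $\frac1q\Z$. We know of no published
superpolynomial lower bound for $\dext$ or $\dver$. Nor do we know of a published
bound $\log\dver=o(|G|)$ for any infinite family of groups.

\subsection{Tricolored sum-free sets}
The answer involves a notion from additive combinatorics. A \emph{(tricolored)
sum-free set} of size $M$ in $G$ is a list of triples $(x_i,y_i,z_i)\in G^3$,
$1\le i\le M$, such that for some target $e\in G$,
\[
  x_i+y_{i'}+z_{i''}=e \quad\Longleftrightarrow\quad i=i'=i'' .
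\]
Let $m(G)$ be the largest size of such a set, and put
\[
  \theta_q=\min_{t>0}\;(1+t+\dots+t^{q-1})\,t^{-(q-1)/3}<q .
\]
For example, $\theta_2\approx1.8899$ and $\theta_3\approx2.7551$. These
constants appear in the solution of the cap set problem by Croot, Lev and Pach
\cite{clp} and Ellenberg and Gijswijt \cite{eg}. In the next theorem the upper
bound is due to Blasiak et al.\ \cite[Theorem~4.14]{bcc}, and the lower bound to
Kleinberg, Sawin and Speyer \cite[Theorem~2]{kss} and Pebody \cite{peb}.

\begin{theorem}\label{thm:capset}
For a fixed prime power $q$ and $k\to\infty$,
\[
  \theta_q^k\,2^{-O(\sqrt k)}\le m(\Z_q^k)\le3\theta_q^k .
\]
\end{theorem}

\subsection{New techniques; outline of the paper}
Section~\ref{sec:prelim} collects elementary facts. The other three sections can
be read independently.

\subsubsection{Section~\ref{sec:upper}: From extreme functions to sum-free sets}
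We consider additivity relations among the \emph{values} of an extreme function.
Many disjoint relations yield a large sum-free set in a power of $G$, by a
theorem of Strassen. If there are few, a small set of values meets every
relation, and we can eliminate all other values at the cost of a single
factor~$2$ in the denominator.

\subsubsection{Section~\ref{sec:lower}: From sum-free sets to extreme functions}
Each triple of a sum-free set can carry out one addition without disturbing the
others. We connect these triples by a switching network into a chain of
doublings, and realize the chain on a face of $\Pi_f(G)$.

\subsubsection{Section~\ref{sec:infinite}: The infinite group problem}
Here every grid interval has to be covered, and we can afford to lose only a
constant factor. We obtain the doublings from the crossings of two convex
piecewise linear functions.

\subsection{Summary of new results}

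\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is an $N_0$ with the following property. If $G$ is a
finite abelian group with $|G|\ge N_0$ and $f\in G\setminus\{0\}$, then
\[
  \frac{m(G)}{(\log|G|)^{34}}\;\le\;\log\dver(G,f)\;\le\;m(G)^{1+\epsilon}.
\]
\end{theorem}

For multi-row problems with a prime power denominator, the growth rate is
explicit.

\begin{theorem}\label{thm:rows}
Fix a prime power $q$. As $k\to\infty$, uniformly in $f\neq0$,
\[
  \theta_q^k\,2^{-O(\sqrt k)}\;\le\;\log\dver(\Z_q^k,f)\;\le\;O(k\,\theta_q^k).
\]
\end{theorem}

For instance, the most complex facet of a binary group problem of order $N=2^k$
has coefficients of $N^{0.918\ldots+o(1)}$ bits. For a single row, in contrast,
Hadamard's inequality gives the correct order of magnitude of the bit length.
This remains true for the infinite group problem, which settles the question in
\cite{kz}.

\begin{theorem}\label{thm:infinite}
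There is a constant $c>0$ such that, for all sufficiently large $q$,
\begin{enumerate}[\rm(1)]
\item $\dext(q,f)\ge2^{cq}$ for every $f\in\frac1q\Z$ with $100\le qf\le q-100$;
\item $\dver(\Z_q,f)\ge2^{cq}$ for every $f\in\Z_q\setminus\{0\}$.
\end{enumerate}
\end{theorem}

We have not tried to optimize $c$ or the exponent $34$.

\section{Triples in finite abelian groups}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:lower}, $G$ is a finite abelian group of
order $N$, and $f\ne0$.

\subsection{The polytope of minimal functions}
Minimal functions are characterized by subadditivity and symmetry. We use the
equivalent description by triples, as in \cite{sj}.

\begin{theorem}[\cite{gom,gj}]\label{thm:minimal}
A function $\pi\colon G\to\R$ belongs to $\Pi_f(G)$ if and only if $\pi(0)=0$,
$\pi(x)+\pi(f-x)=1$ for all $x$, and
\begin{equation}\label{eq:triple}
  \pi(x)+\pi(y)+\pi(z)\ge1\qquad\text{whenever } x+y+z=f .
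\end{equation}
Such a function takes its values in $[0,1]$.
\end{theorem}

A triple $(x,y,z)$ is \emph{tight} if its sum is $f$ and \eqref{eq:triple} holds
with equality. Equivalently, the pair $(x,y)$ is \emph{additive}:
$\pi(x)+\pi(y)=\pi(x+y)$. The triples $(0,x,f-x)$ are always tight.

\begin{remark}\label{rk:auto}
An automorphism of $\Z_n$ moves any given nonzero element into $[n/6,n/2]$.
Indeed, the automorphisms are transitive on the elements of a given order $r$,
so we need an integer in $[r/6,r/2]$ that is coprime to $r$. Take $1$ if $r=2$,
$(r-1)/2$ if $r$ is odd, $r/2-1$ if $4\mid r$, and $r/2-2$ otherwise.
\end{remark}

\subsection{Sum-free sets and their capacity}

\begin{lemma}\label{lem:m}
Let $G$, $A$, $B$ be finite abelian groups.
\begin{enumerate}[\rm(1)]
\item $\lfloor |G|^{1/3}\rfloor\le m(G)\le |G|$.
\item For $P_1,P_2,P_3\subseteq G$, there is a sum-free set contained in
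$P_1\times P_2\times P_3$ of size at least $m(G)\,|P_1||P_2||P_3|/|G|^3$.
\item $m(A)\,m(B)\le m(A\times B)\le|B|^3\,m(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a sum-free set the $x_i$ are distinct, as are the $y_i$ and the $z_i$. Hence
$m(G)\le|G|$. If $x_i,y_i$ are independent and uniform and $z_i=-x_i-y_i$, then
each of the fewer than $M^3$ forbidden equations with target $0$ has probability
$1/|G|$. This proves (1). For (2), translate a largest sum-free set by a
uniformly random element of $G^3$ and keep the triples that land in
$P_1\times P_2\times P_3$. In (3), the first inequality follows by taking
products, and the second from (2) with $P_j=A\times\{0\}$.
\end{proof}

By (1), (3) and Fekete's lemma, the \emph{capacity}
$\Theta(G)=\lim_{t\to\infty}m(G^t)^{1/t}$ exists. It satisfies
$\Theta(G^k)=\Theta(G)^k$ and $\Theta(A\times B)\le|B|^3\Theta(A)$. The proof of
the next lemma is in Appendix~\ref{sec:appendix}.

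\begin{lemma}\label{lem:capacity}
For every $\epsilon>0$, all sufficiently large finite abelian groups satisfy
$\Theta(G)\le m(G)\,|G|^\epsilon$.
\end{lemma}

\section{From extreme functions to sum-free sets}\label{sec:upper}

Fix a vertex $\pi$ of $\Pi_f(G)$. Choose an inclusion-maximal family of tight
triples $(x_i,y_i,z_i)$, $i\in[\nu]=\{1,\dots,\nu\}$, which contains $(0,0,f)$
and whose value sets $\{\pi(x_i),\pi(y_i),\pi(z_i)\}$ are pairwise disjoint. Let
$C$ be the union of these value sets. Then $0\in C$, $|C|\le3\nu$, and every
tight triple has a value in $C$.

\subsection{The number of disjoint relations}
Let $\Phi$ be a set of triples. A subset $\Psi\subseteq\Phi$ is an
\emph{induced matching} if any two of its elements differ in all three
coordinates and $\Psi=\Phi\cap(\Psi_1\times\Psi_2\times\Psi_3)$, where the
$\Psi_j$ are the projections of $\Psi$. We regard $\Phi^t$ as a set of triples
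of words of length $t$. Extending the method of Coppersmith and Winograd
\cite{cw}, Strassen proved an entropy bound for induced matchings. We need the
case of the uniform distribution on the diagonal.

\begin{theorem}[{\cite{str}; see also \cite[section~1.4.3]{avz}}]
\label{thm:strassen}
Let $\Phi\subseteq[\nu]^3$ contain all triples $(i,i,i)$. Suppose that there are
injective maps $\alpha_1,\alpha_2,\alpha_3\colon[\nu]\to\Z$ with
$\alpha_1(i)+\alpha_2(i')+\alpha_3(i'')=0$ for all $(i,i',i'')\in\Phi$. Then
$\Phi^t$ has an induced matching of size $\nu^{t-o(t)}$ as $t\to\infty$.
\end{theorem}

The step of fixing total weights in the following proof is the usual way to
remove a degeneration; compare the border sum-free sets of \cite{bcc}.

\begin{lemma}\label{lem:nu}
We have $\nu\le\Theta(G)$.
\end{lemma}

\begin{proof}
Let $\Phi$ consist of all $(i,i',i'')$ for which $(x_i,y_{i'},z_{i''})$ is tight,
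and put $d=d(\pi)$. The maps $\alpha_1(i)=d\pi(x_i)$, $\alpha_2(i)=d\pi(y_i)$ and
$\alpha_3(i)=d\pi(z_i)-d$ are injective, because the value sets are disjoint.
Theorem~\ref{thm:strassen} gives an induced matching $\Psi\subseteq\Phi^t$ of size
$\nu^{t-o(t)}$.

For a word $I\in[\nu]^t$, put $x_I=(x_{I_1},\dots,x_{I_t})\in G^t$, and define
$y_I$ and $z_I$ likewise. The \emph{weight} of an element of $G^t$ is the sum of
$\pi$ over its coordinates. It has at most $dt+1$ possible values. Hence there is
a subset $\Psi'\subseteq\Psi$ of size $\nu^{t-o(t)}$ on which the weights of
$x_I$, $y_J$ and $z_K$ do not depend on $(I,J,K)$. These three weights add up to
$t$.

We claim that the triples $(x_I,y_J,z_K)$, $(I,J,K)\in\Psi'$, form a sum-free set
with target $(f,\dots,f)$. Each of them has this sum. Conversely, suppose that
$x_I+y_J+z_K=(f,\dots,f)$ with $I\in\Psi'_1$, $J\in\Psi'_2$, $K\in\Psi'_3$.
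Inequality \eqref{eq:triple} holds in each of the $t$ coordinates, and the total
weight is $t$. So every coordinate is tight, and $(I,J,K)\in\Phi^t$. Since $\Psi$
is an induced matching, $I$, $J$ and $K$ come from the same element of $\Psi'$.
Thus $m(G^t)\ge\nu^{t-o(t)}$.
\end{proof}

\subsection{Eliminating the remaining values}

\begin{lemma}\label{lem:eliminate}
We have $d(\pi)\le2\,(18N)^{3\nu}$.
\end{lemma}

\begin{proof}
Introduce one variable $\xi_v$ for each value $v\in V=\pi(G)$, and consider the
system
\begin{equation}\label{eq:values}
  \xi_0=0,\qquad
  \xi_{\pi(x)}+\xi_{\pi(y)}+\xi_{\pi(z)}=1\quad\text{for all tight }(x,y,z).
\end{equation}
If $\xi$ is a solution, the function $x\mapsto\xi_{\pi(x)}$ satisfies with
equality all constraints that are active at the vertex $\pi$. So $\xi_v=v$ is the
only solution.

By a \emph{form} we mean an expression $c+\sum_{v\in C}c_v\xi_v$ with integer
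coefficients. Its \emph{norm} is $\sum_{v\in C}|c_v|$. Join two distinct values
in $V\setminus C$ by an edge if they occur in the same tight triple. The third
value of that triple lies in $C$. Consider a connected component of this graph,
with a spanning tree rooted at $r$. The equations of the tree edges give
\[
  \xi_v=\pm\xi_r+L_v
\]
for every $v$ in the component, where $L_v$ is a form of norm at most $N-1$.

An equation of \eqref{eq:values} that involves this component involves no other
component. After substitution it reads $\kappa\,\xi_r=L$, where
$\kappa\in\{0,\pm1,\pm2\}$ and $L$ is a form of norm at most $2N$. At least one
of these equations has $\kappa\ne0$, since otherwise varying $\xi_r$ would give a
second solution. Hence \eqref{eq:values} implies, for every $v\in V$, an equation
$2\xi_v=L'_v$, where $L'_v$ is a form of norm at most $6N$. For $v\in C$ we take
$L'_v=2\xi_v$.

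Multiply \eqref{eq:values} by $2$ and substitute these forms. The result is an
integer system in the variables $\xi_v$, $v\in C$, whose rows have
$\ell_1$-norm at most $18N$. Each of its solutions extends to a solution of
\eqref{eq:values}, so it has exactly one. By Cramer's rule and Hadamard's
inequality, the values in $C$ have a common denominator of size at most
$(18N)^{|C|}$. Twice this number is a common denominator of $V$.
\end{proof}

\subsection{Result: The upper bounds}
Lemmas~\ref{lem:nu} and~\ref{lem:eliminate} prove the following.

\begin{proposition}\label{prop:upper}
For all $G$ and $f\neq0$, we have $\log\dver(G,f)\le1+3\,\Theta(G)\log(18N)$.
\end{proposition}

Lemma~\ref{lem:capacity} and Lemma~\ref{lem:m}(1) now give the upper bound of
Theorem~\ref{thm:main}. Theorem~\ref{thm:capset} shows that
$\Theta(\Z_q^k)=\theta_q^k$, which gives the upper bound of
Theorem~\ref{thm:rows}.

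\begin{remark}
Every nontrivial facet of a corner polyhedron whose columns form a subset of $G$
is the restriction of a vertex of $\Pi_f(G)$ \cite[Theorem~13]{gom}. The upper
bounds therefore hold for these polyhedra as well.
\end{remark}

\section{From sum-free sets to extreme functions}\label{sec:lower}

In this section $N$ is sufficiently large, $\ell=\lceil\log N\rceil$, and all
implied constants are absolute. Write $G=\Z_{n_1}\times\dots\times\Z_{n_s}$ with
all $n_j\ge2$, in such a way that the first coordinate of $f$ is nonzero. For
$x\in G$ with first coordinate $x^{(1)}$, let $\|x\|$ be the distance from
$x^{(1)}/n_1$ to the nearest integer. By Remark~\ref{rk:auto} we may assume that
$\|f\|\ge\frac16$.

\subsection{A switching network}
We write $jQ$ for the $j$-fold sumset of $Q$. The next lemma places the
rearrangeable network of Bene\v s \cite{benes} in a small part of $G$. It is
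proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:box}
There is a set $Q\subseteq G$ containing $0$ such that
\begin{enumerate}[\rm(1)]
\item $|Q|\ge N/(8\ell^{10})$ and $|6Q-6Q|\le12N/\ell^{10}$;
\item $\|x\|\le\ell^{-10}$ for all $x\in Q$;
\item every permutation of $Q$ is a product of $2\ell$ permutations $\sigma$ of
$Q$, for each of which $\sigma(x)-x$ takes at most $4\ell$ values.
\end{enumerate}
\end{lemma}

Apply Lemma~\ref{lem:m}(2) to the sets $Q,Q,-Q$, and replace the third entry of
each triple by $z_i=x_i+y_i$. We obtain $M\ge m(G)/(512\,\ell^{30})$ triples with
\begin{equation}\label{eq:gates}
  x_i+y_{i'}=z_{i''}\quad\Longleftrightarrow\quad i=i'=i'' .
\end{equation}
Here $x_i,y_i\in Q$, and all $z_i$ lie in $e+Q$, where $e\in2Q-Q$ is the target.

We now define two \emph{wires}. Each is a sequence $P_0,\dots,P_T$ of injective
maps from a set of indices to $2Q$. We call $P_t(i)$ the \emph{position} of the
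index $i$ at time $t$, and $P_{t+1}(i)-P_t(i)$ its \emph{step}.
\begin{itemize}
\item The first wire has indices $1\le i\le M$ and length $T=2\ell+2$. It leads
from $P_0(i)=x_i$ to $P_T(i)=y_i$.
\item The second wire has indices $2\le i\le M$ and length $T=2\ell+3$. It leads
from $P_0(i)=x_i$ to $P_T(i)=z_{i-1}$.
\end{itemize}
By Lemma~\ref{lem:box}(3), we can choose the wires so that $P_1=P_0$ and at most
$4\ell$ different steps occur in a wire at any one time. To do so, extend
$x_i\mapsto y_i$ and $x_i\mapsto z_{i-1}-e$ to permutations of $Q$, factor them,
pad with identities, and end the second wire with the translation by $e$.

\subsection{Stations and links}
We group the positions into \emph{stations}. The three \emph{terminal} stations
are $X=\{x_1,\dots,x_M\}$, $Y=\{y_1,\dots,y_M\}$ and $Z=\{z_1,\dots,z_M\}$. The
station $X$ has time $0$ and step $0$ in both wires, while $Y$ and $Z$ have the
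final times of the first and second wire. For each wire, each time $0<t<T$ and
each step $\delta$ occurring at that time, a further station consists of the
positions $P_t(i)$ with step $\delta$. Stations defined by different data are
regarded as different, even if they contain the same positions. A station is
\emph{low} if its time is even and \emph{high} if its time is odd. Thus $X$ and
$Y$ are low, and $Z$ is high.

For each low station $L$ and high station $H$ at consecutive times of a wire, we
introduce a \emph{link} $LH$. It has a single position. If $\delta$ is the step
of the earlier station, this position is $\delta$ when $L$ is earlier, and
$-\delta$ when $H$ is earlier. Links count as low. Stations and links together
are called \emph{classes}. There are $R=O(\ell^3)$ classes, and all their
positions lie in $2Q-2Q$.

The \emph{intended} triples of classes are $(X,Y,Z)$ and the triples $(L,LH,H)$,
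with the first two entries in either order. Consider the equation $a+b=c$ for
positions $a,b,c$ in the three classes of an intended triple. For $(X,Y,Z)$, its
solutions are $(x_i,y_i,z_i)$, by \eqref{eq:gates}. For $(L,LH,H)$, it holds
exactly when $a$ and $c$ are the positions of the same index at the two times,
because each $P_t$ is injective.

\subsection{Placing the classes in the group}
To remove all other relations, we translate each class $K$ by a \emph{label}
$\lambda_K\in G$. The labels of the stations other than $Z$ are free, and we set
\[
  \lambda_Z=\lambda_X+\lambda_Y,\qquad \lambda_{LH}=\lambda_H-\lambda_L .
\]
The labels then cancel in every intended triple. The elements $\lambda_K+a$, for
the positions $a$ of $K$, are the \emph{points} of $K$. They are low or high as
$K$ is.

\begin{lemma}\label{lem:labels}
The labels can be chosen so that
\begin{enumerate}[\rm(1)]
\item all points are nonzero, and different classes have no point in common;
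\item if $x+y=z$ for low points $x,y$ and a high point $z$, then the classes of
$x,y,z$ form an intended triple;
\item no sum of at most three points equals $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the free labels independently and uniformly from
$B=\{x:\|x\|\le\frac1{100}\}$, a set of size at least $N/100$. Every point $x$
then satisfies $\|x\|\le\frac3{100}+4\ell^{-10}\le\frac1{25}$. This gives (3).

For (1) and (2), it suffices that none of the following $O(\ell^9)$ linear forms
takes a value in $6Q-6Q$:
\begin{enumerate}[(a)]
\item $\lambda_K$;
\item $\lambda_K-\lambda_{K'}$, where $K\ne K'$;
\item $\lambda_K+\lambda_{K'}-\lambda_H$, where $K,K'$ are low (possibly equal),
$H$ is high, and $(K,K',H)$ is not intended.
\end{enumerate}
We claim that each form has coprime coefficients in the free labels.

First treat $\lambda_Z$ as one more free variable. In case (a) there is a
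coefficient $1$. In case (b), if exactly one of the classes is a link, the
coefficients add up to $\pm1$. Otherwise the form is nonzero with coefficients in
$\{0,\pm1\}$. In case (c), if neither or both of $K,K'$ are links, the
coefficients of the high stations add up to $\pm1$. Otherwise the form is
$\lambda_L-\lambda_{L'}+\lambda_{H'}-\lambda_H$. It has coefficients in
$\{0,\pm1\}$, and it is nonzero because the triple is not intended. So at this
stage no form vanishes modulo a prime.

Suppose that a form vanishes modulo a prime $p$ after the substitution
$\lambda_Z=\lambda_X+\lambda_Y$. Before the substitution, it is then congruent to
$c(\lambda_X+\lambda_Y-\lambda_Z)$ for some $c\not\equiv0$. The label of a class
involves at most one terminal station. So the form is of type (c) with $H=Z$,
where, say, $K$ involves $X$ and $K'$ involves $Y$. If $K$ or $K'$ were a link,
its high station would have coefficient $1$, since links at $X$ and at $Y$ use
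high stations of the different times $1$ and $2\ell+1$. Hence
$(K,K',H)=(X,Y,Z)$, which is intended. This contradiction proves the claim.

A form with coprime coefficients in $r$ variables is a surjective homomorphism
$G^r\to G$. Our forms have $r\le9$, so each takes a given value with probability
at most $N^{r-1}/|B|^r\le100^9/N$. By Lemma~\ref{lem:box}(1), the probability
that some form lands in $6Q-6Q$ is $O(1/\ell)<1$.
\end{proof}

\subsection{A face of the polytope}
Write $\hat x_i,\hat y_i,\hat z_i$ for the points of the terminal stations. Put
$u(x)=2^i$ if the point $x$ comes from a position of the index $i$ in either
wire. Put $u(\hat z_M)=2^{M+1}$, and $u=0$ on the links. Then
$u(\hat z_i)=2^{i+1}$ for all $i$. By Lemma~\ref{lem:labels}(2),
\begin{equation}\label{eq:u}
  u(x)+u(y)=u(z)\quad\text{if $x,y$ are low, $z$ is high, and $x+y=z$.}
\end{equation}
For $0\le\epsilon\le2^{-M-1}/30$, define
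\[
  \pi_\epsilon(x)=
  \begin{cases}
    0 & \text{if $x=0$},\\
    0.3+\epsilon u(x) & \text{if $x$ is a low point},\\
    0.6+\epsilon u(x) & \text{if $x$ is a high point}.
  \end{cases}
\]
For these $x$ put $\pi_\epsilon(f-x)=1-\pi_\epsilon(x)$, and let
$\pi_\epsilon=0.5$ on the rest of $G$. Parts (1) and (3) of
Lemma~\ref{lem:labels} show that no element receives two values.

\begin{lemma}\label{lem:face}
The function $\pi_\epsilon$ is minimal. Every triple that is tight for $\pi_0$ is
tight for $\pi_\epsilon$.
\end{lemma}

\begin{proof}
Symmetry holds by construction. Let $x+y+z=f$. If one entry is $0$, the triple is
tight. If the values of $\pi_0$ add up to at least $1.1$, then \eqref{eq:triple}
holds because $|\pi_\epsilon-\pi_0|\le\frac1{30}$. Up to order, the remaining
possibilities for these values are $(0.3,0.3,0.3)$ and $(0.3,0.3,0.4)$. The first
is excluded by Lemma~\ref{lem:labels}(3). In the second, $x$ and $y$ are low
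points and $x+y=f-z$ is a high point. The triple is then tight by \eqref{eq:u}.
\end{proof}

\subsection{Result: The lower bounds}
The construction does not fix the values of a vertex on the links. Since there
are few links, we can cancel these values by combining a few vertices.

\begin{proposition}\label{prop:lower}
If $N$ is sufficiently large, then $\log\dver(G,f)\ge m(G)/(\log N)^{34}$.
\end{proposition}

\begin{proof}
Let $\face$ be the smallest face of $\Pi_f(G)$ containing $\pi_0$, and let $W$ be
its linear span. Every $w\in W$ satisfies the equations \eqref{eq:u} in place of
$u$. If $w$ vanishes on the links, it is therefore constant along the route of
each index. This gives $w(\hat z_i)=w(\hat x_i)+w(\hat y_i)=2w(\hat x_i)$ for
$i\le M$, and $w(\hat x_{i+1})=w(\hat z_i)$ for $i<M$. Hence
\begin{equation}\label{eq:doubling}
  w(\hat z_M)=2^M\,w(\hat x_1).
\end{equation}

Let $\Lambda w$ be the vector that lists $w(\hat x_1)$ and then the values of $w$
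on the links. By Lemma~\ref{lem:face} we have $\pi_\epsilon-\pi_0\in W$, so
$(1,0,\dots,0)\in\Lambda W$. Put $d=\dver(G,f)$. Multiplying each vertex of
$\face$ by its arithmetic complexity gives integer vectors with entries in
$[0,d]$ that span $W$. Choose $v_1,\dots,v_r$ among them such that
$\Lambda v_1,\dots,\Lambda v_r$ is a basis of $\Lambda W$. Then $r\le R$.

Express $(1,0,\dots,0)$ in this basis by applying Cramer's rule to a nonsingular
$r\times r$ submatrix. After clearing its determinant $\kappa$, we obtain
integers $c_j$ with $|c_j|\le(r-1)!\,d^{r-1}$ such that $w=\sum_jc_jv_j$
satisfies $\Lambda w=(\kappa,0,\dots,0)$. As $\kappa$ is a nonzero integer,
\eqref{eq:doubling} yields
\[
  2^M\le|w(\hat z_M)|\le r!\,d^r\le(Rd)^R .
\]
Thus $\log d\ge M/R-\log R$. Since $M/R=\Omega(m(G)/\ell^{33})$ and
$m(G)\ge\lfloor N^{1/3}\rfloor$, the proposition follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. With
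Theorem~\ref{thm:capset}, it also completes the proof of Theorem~\ref{thm:rows}.

\section{The infinite group problem}\label{sec:infinite}

\subsection{Covered intervals}
We measure lengths in grid steps. Thus the grid is $\Z_q$, the right-hand side is
the integer $\phi=qf$, and the \emph{mirror image} of $x$ is $\phi-x$. Write
$I_x=[x,x+1]$. For $\pi\in\Pi_\phi(\Z_q)$, the \emph{covered} intervals are
generated by the following rules; see \cite[section~3.1]{kz}.
\begin{enumerate}[(C1)]
\item If $(x,y)$, $(x+1,y)$, $(x,y+1)$ are additive, then $I_x$, $I_y$,
$I_{x+y}$ are covered. If $(x+1,y)$, $(x,y+1)$, $(x+1,y+1)$ are additive, then
$I_x$, $I_y$, $I_{x+y+1}$ are covered.
\item If $(x,y)$ and $(x,y+1)$ are additive and one of $I_y$, $I_{x+y}$ is
covered, then so is the other.
\item The mirror image of a covered interval is covered.
\end{enumerate}

\begin{theorem}[{\cite{bhk}; see \cite[Theorem~3.2]{kz}}]\label{thm:covered}
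The piecewise linear interpolation of $\pi\in\Pi_\phi(\Z_q)$ is extreme for
$R_f(\R/\Z)$ if and only if $\pi$ is a vertex and all intervals $I_x$ are
covered.
\end{theorem}

If all intervals of $\pi$ are covered, the same holds throughout the smallest
face containing $\pi$. We shall construct one such function $\pi$ and then pass
to a vertex of that face. Assume that $q$ is large and $100\le\phi\le q-100$.
Put $r=\lfloor q/60000\rfloor$ and $n=3r+2$. It is convenient to describe
$p=18\pi$.

\subsection{Construction of the cores}
Let $h\colon[0,n]\to\R$ interpolate linearly between the values
\[
  h(0)=h(n)=0,\qquad h(3i+1)=(-2)^i\epsilon\quad(0\le i\le r).
\]
Its zeros are $0$ and the points $3i+2$. By separating the upward and downward
changes of slope, write $h=g_1-g_2$, where $g_1$ and $g_2$ are convex, vanish at
$0$ and $n$, and have breakpoints only among the points $3i+1$. Choose
$\epsilon>0$ so small that their values and slopes lie in $[-\frac14,\frac14]$.

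Given $x_1,x_2,x_3\in\Z_q$, put $a_j=2x_j-x_3$. For $j=1,2$ and integers $t$,
prescribe
\begin{equation}\label{eq:cores}
\begin{aligned}
  p(x_j+t)&=6+g_j(t) && (0\le t\le n),\\
  p(\phi-2x_j-t)&=6-2g_j(t/2) && (0\le t\le2n),\\
  p(x_3+t)&=6+2\max\{g_1(t/2),g_2(t/2)\} && (0\le t\le2n),\\
  p(a_j)&=6 .
\end{aligned}
\end{equation}
These seven intervals, two of which are single points, are the \emph{cores}.
Their \emph{anchors} are $x_j$, $\phi-2x_j$, $x_3$ and $a_j$. On a core, $p$ is
at least $5.5$, has increments in $[-\frac14,\frac14]$, and equals $6$ at both
ends.

\begin{lemma}\label{lem:anchors}
Let $\rho=6n+200$. We can choose $x_1,x_2,x_3$ so that, with distances taken
modulo $q$,
\begin{enumerate}[\rm(1)]
\item the seven anchors and their seven mirror images have distance more than
$\rho$ from each other and from $0$, $\phi$, $\phi/2$ and $(\phi+q)/2$;
\item a sum of three anchors, with repetitions allowed, is within distance $\rho$
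of $\phi$ only for the triples $(x_j,x_j,\phi-2x_j)$ and $(x_3,a_j,\phi-2x_j)$,
up to order.
\end{enumerate}
\end{lemma}

\begin{proof}
The linear parts of the anchors are $x_1$, $x_2$, $-2x_1$, $-2x_2$, $x_3$,
$2x_1-x_3$ and $2x_2-x_3$. These forms and their negatives are nonzero and
distinct. If three of the seven forms add up to zero, then either none involves
$x_3$, or two of them are $x_3$ and $2x_j-x_3$. This leaves exactly the triples
listed in (2).

So each of the at most $91+56+84=231$ conditions asks that a nonzero linear form,
with coefficients of absolute value at most $6$, avoid at most $2\rho+1$
residues. For uniformly random $x_1,x_2,x_3$, such a form takes a given value
with probability at most $6/q$. The probability of failure is at most
$1386\,(36r+425)/q$, which is less than $1$ for large $q$.
\end{proof}

\subsection{Completing the function}
We describe the rest of $p$ by words of increments $p(x+1)-p(x)$, with the
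letters $\mathsf U=+1$, $\mathsf F=0$ and $\mathsf D=-1$. Under the symmetry
condition $p(\phi-x)=18-p(x)$, the mirror image of an interval carries the
reversed word. Place the following \emph{blocks}, each of which begins and ends
at the value $9$.
\begin{itemize}
\item The \emph{origin block} $[-9,13]$ carries
$\mathsf D^9(\mathsf{UUF})^4\mathsf U$. On it, $p(y)=-y$ for $y\le0$ and
$p(y)=\lceil2y/3\rceil$ for $y\ge0$.
\item Each core is extended to a block by $\mathsf{DDD}$ on the left and
$\mathsf{UFUU}$ on the right.
\item The mirror images of these eight blocks are also blocks.
\item There is a block centered at each of $\phi/2$ and $(\phi+q)/2$. If the
center is an integer, the block is that single point. Otherwise it carries
$\mathsf{DDUUFUUDD}$.
\end{itemize}
By Lemma~\ref{lem:anchors}(1) and the assumption on $\phi$, the blocks are
separated by gaps of length at least $12$. The reflection pairs up the gaps, since
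its fixed points lie in blocks. Every integer that is at least $12$ is a sum of
fours and fives. Fill one gap of each pair with copies of $\mathsf{DUUD}$ and
$\mathsf{DUUFD}$, and the other by symmetry. This defines a symmetric function
$p$ on $\Z_q$. In particular,
\begin{equation}\label{eq:double}
  p(2x_j+t)=12+2g_j(t/2)\qquad(0\le t\le2n).
\end{equation}

\subsection{Properties of the function}

\begin{lemma}\label{lem:pminimal}
The function $\pi=p/18$ belongs to $\Pi_\phi(\Z_q)$.
\end{lemma}

\begin{proof}
All increments lie in $[-1,1]$. Any three consecutive increments add up to at
most $2$. Within a block or a filling word this is seen by inspection, and at the
junctions it holds because the filling words begin and end with $\mathsf D$. It
follows that $p(x+y)-p(x)\le p(y)$ for all $x$ and all $y$ in the origin block.
By symmetry, \eqref{eq:triple} holds for every triple with an entry in that
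block.

Consider a triple with sum $\phi$ and no entry in the origin block. Outside this
block and the cores we have $p\ge7$. Since $7+5.5+5.5=18$, we may assume that all
three entries lie in cores. Each is within distance $2n$ of its anchor. By
Lemma~\ref{lem:anchors}(2), the triple is
\[
  (x_j+t,\ x_j+t',\ \phi-2x_j-t-t')\quad\text{or}\quad
  (x_3+t,\ a_j,\ \phi-2x_j-t).
\]
The sum of the values of $p$, minus $18$, is respectively
\[
  g_j(t)+g_j(t')-2g_j\bigl(\tfrac{t+t'}2\bigr)\quad\text{or}\quad
  2\max\bigl\{g_1(\tfrac t2),g_2(\tfrac t2)\bigr\}-2g_j(\tfrac t2).
\]
The first is nonnegative by convexity, and the second is clearly nonnegative.
\end{proof}

\begin{lemma}\label{lem:pcovered}
All intervals are covered for $\pi$.
\end{lemma}

\begin{proof}
We begin outside the cores and their mirror images. If $I_x$ carries $\mathsf U$,
then $(x,0)$, $(x+1,0)$, $(x,1)$ are additive. If it carries $\mathsf D$, then
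$(x+1,-1)$, $(x,0)$, $(x+1,0)$ are additive. In both cases (C1) applies.

Since $p(2)=p(3)=2$ and $p(5)=p(6)=4$, rule (C1) also covers $I_2$. If the word
$\mathsf{UUF}$ starts at $x$, then $(x,2)$ and $(x,3)$ are additive, so (C2)
covers its last interval. Every $\mathsf F$ in the construction is preceded or
followed by $\mathsf{UU}$. In the second case, its mirror image is preceded by
$\mathsf{UU}$, and (C3) applies.

For an integer $0\le t<n$, the function $g_j$ is affine on $[t,t+1]$. By
\eqref{eq:cores} and \eqref{eq:double}, all four pairs of endpoints of
$I_{x_j+t}$ are additive. So (C1) covers $[x_j,x_j+n]$ and $[2x_j,2x_j+2n]$.
Finally, let $0\le t<2n$. As $h$ does not change sign on
$[\frac t2,\frac{t+1}2]$, there is a $j$ for which $(a_j,x_3+t)$ and
$(a_j,x_3+t+1)$ are both additive. So (C2) covers $I_{x_3+t}$. The remaining
intervals are mirror images of these.
\end{proof}

\subsection{Result: Extreme functions of exponential arithmetic complexity}

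\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $\face$ be the smallest face of $\Pi_\phi(\Z_q)$ containing $\pi$. For
$\psi\in\face$ and $0\le i\le r$, put
\[
  H(t)=\psi(x_1+t)-\psi(x_2+t),\qquad \eta_i=H(3i+1)-H(3i+2).
\]
The linear functional $\eta_0$ equals $\epsilon/18\ne0$ at $\pi$. Fix a vertex
$\psi$ of $\face$ at which $\eta_0\neq0$. Every pair that is additive for $\pi$
is additive for $\psi$. By Lemma~\ref{lem:pcovered} and
Theorem~\ref{thm:covered}, the interpolation of $\psi$ is extreme for
$R_f(\R/\Z)$.

If $g_j$ is affine on $[t-1,t+1]$, the additive pairs of $\pi$ give
\[
  2\psi(x_j+t)=\psi(2x_j+2t)=\psi(x_j+t-1)+\psi(x_j+t+1).
\]
Hence $H$ is affine on $\{3i+1,\dots,3i+4\}$ for $0\le i<r$. At $t=3i+2$ we have
$g_1(t)=g_2(t)$, so for both values of $j$,
\[
  2\psi(x_j+t)=\psi(2x_j+2t)=\psi(a_j)+\psi(x_3+2t).
\]
Thus $H(3i+2)=\frac12(\psi(a_1)-\psi(a_2))$ does not depend on $i$. Combining the
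two facts, we obtain
\[
  \eta_{i+1}=H(3i+4)-H(3i+2)=-2\eta_i\qquad(0\le i<r).
\]
Now $|\eta_r|\le2$, whereas $|\eta_0|\ge1/d(\psi)$. Therefore
$d(\psi)\ge2^{r-1}$, which proves (1) with $c=10^{-5}$. The function $\psi$ is a
vertex of $\Pi_\phi(\Z_q)$, and automorphisms preserve arithmetic complexity. So
(2) follows from Remark~\ref{rk:auto}.
\end{proof}

\begin{remark}
Green's arithmetic removal lemma \cite{green} implies $m(\Z_q)=o(q)$. Thus
Theorem~\ref{thm:infinite}(2) does not follow from Theorem~\ref{thm:main}. It
also shows that the upper bound in Theorem~\ref{thm:main} cannot be improved to
$O(m(G))$.
\end{remark}

\appendix
\section{Proofs of the lemmas in Sections~\ref{sec:prelim}
and~\ref{sec:lower}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Fix an integer $w\ge2$ with $16/w\le\epsilon$, and put $b=3^w$. Write $G$ as a
product of cyclic groups, and let $N=|G|$.

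\emph{Step 1: Replacing the large factors.}
For a factor $\Z_n$ with $n\ge b^w$, put $s=\lfloor\log_bn\rfloor$. The set
$\{0,\dots,b/3-1\}^s$ lies in $\Z_b^s$. It also embeds in $\Z_n$, by reading its
elements as digits in base $b$. A sum of three elements causes no carry and is
less than $b^s\le n$. So two such sums agree in one group if and only if they
agree in the other. In each group, the set has density at least
$3^{-s}/b\ge n^{-2/w}$.

Replace every such factor $\Z_n$ by $\Z_b^s$, and call the resulting group $G'$.
Then $|G'|\le N$. We obtain subsets of $G$ and $G'$ of density at least
$N^{-2/w}$, and a bijection between them that preserves, in both directions, the
equalities between sums of three elements. This bijection and its powers carry
sum-free sets to sum-free sets. Lemma~\ref{lem:m}(2) gives
$m(G')\le N^{6/w}m(G)$ and $m(G^t)\le N^{6t/w}m((G')^t)$ for all $t$. The latter
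implies $\Theta(G)\le N^{6/w}\Theta(G')$.

\emph{Step 2: Groups with bounded factors.}
We have $G'=\prod_{2\le n<b^w}\Z_n^{k_n}$ with all $k_n\le\log N$. Put
$K=(b^w)!$ and $t=\lceil\log N/(w\log K)\rceil$. Dividing each $k_n$ by $t$ with
remainder gives $G'=A^t\times B$, where $|B|\le K^{t-1}\le N^{1/w}$. The
quotients are at most $w\log K$, so $A$ belongs to a finite list of groups that
depends only on $w$. Since $t\to\infty$ as $N\to\infty$, for large $N$ we have
\[
  \Theta(A)^t\le2^{t-1}m(A^t)\le N^{1/w}m(G').
\]
Hence $\Theta(G')\le|B|^3\Theta(A)^t\le N^{4/w}m(G')$. Together with Step~1, this
gives $\Theta(G)\le N^{16/w}m(G)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Consider boxes $\prod_j\{0,\dots,b_j-1\}\subseteq G$, starting with $b_j=n_j$.
Lower $b_1$ by one unit at a time until it is $1$, then lower $b_2$, and so on.
Stop at the first box $Q^+$ with $|Q^+|\le N/\ell^{10}$. Each move loses at most
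a factor $2$, so $|Q^+|\ge N/(2\ell^{10})$. All sides of $Q^+$ except at most one
are subgroups, so $|6Q^+-6Q^+|\le12|Q^+|$. Moreover, either $b_1=1$ or
$b_1\le n_1/\ell^{10}$. This gives (2) for every subset of $Q^+$.

For each side with $b_j>2\ell$, choose $a$ such that $\ell\le b_j/2^a<2\ell$, and
shorten the side to $2^a\lfloor b_j/2^a\rfloor$. Let $Q$ be the resulting box.
There are at most $\ell$ sides, so $|Q|\ge(1-1/\ell)^\ell|Q^+|\ge|Q^+|/4$. This
proves (1).

Mixed radix notation identifies $Q$ with a product $D_1\times\dots\times D_\beta$
of digit sets, where $2\le|D_i|\le2\ell$ and hence $\beta\le\ell$. A permutation
$\sigma$ that changes only the $i$th digit has at most $4\ell$ differences
$\sigma(x)-x$. To prove (3), we show by induction on $\beta$ that every
permutation $\tau$ is a product of $2\beta-1$ permutations that change only the
digits $1,\dots,\beta,\dots,1$, in this order. This is the classical argument for
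rearrangeable networks \cite{benes}.

The case $\beta=1$ is trivial. Otherwise, let $x'$ denote $x$ without its first
digit. On two copies of $D_2\times\dots\times D_\beta$, form the bipartite
multigraph with an edge from $x'$ to $\tau(x)'$ for each $x\in Q$. It is
$|D_1|$-regular, so by K\H onig's theorem it has a proper edge coloring $\gamma$
with colors in $D_1$. Then
\[
  x\longmapsto(\gamma(x),x')\longmapsto(\gamma(x),\tau(x)')\longmapsto\tau(x)
\]
is a factorization into three permutations. The outer two change only the first
digit. Apply the induction hypothesis to the middle one, separately for each
value of the first digit. Padding with identities gives exactly $2\ell$ factors.
\end{proof}

\end{document}
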